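# Online Bilateral Trade: How Precisely Must the Gain From Trade Be Observed?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In stochastic bilateral trade with one-bit feedback, the optimal regret against the best budget-balanced distribution over price pairs is $\widetilde\Theta(T^{3/4})$. On the way to this upper bound, [15] considers a *bandit* model, in which every completed trade reveals its gain, and the analysis there yields the same rate. This work asks what observing the gain is worth, and how many of its digits matter. When each completed trade reveals its gain on a scale with $m$ levels, the minimax regret for correlated valuations with bounded density is shown to be
$$\widetilde\Theta\big(T^{2/3}+(T/m)^{3/4}\big).$$
In particular, the optimal rate under bandit feedback is $T^{2/3}$. Up to logarithmic factors, $T^{1/9}$ levels are necessary and sufficient to reach it.

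**Key-words:** bilateral trade; regret minimization; global budget balance; distributional benchmark; bandit feedback; quantized feedback

## 1. Introduction

### 1.1. Background and Motivation

An intermediary in bilateral trade offers one price to a seller and another to a buyer, and the good changes hands if both accept. Full efficiency is incompatible with incentive and budget constraints [14]. The online formulation of [4] therefore compares the intermediary with the best fixed price. Global budget balance, introduced in [1], lets profitable trades finance subsidized ones. It also suggests a stronger comparator: the best distribution over price pairs with non-negative expected profit.

For i.i.d. valuations with bounded density, [13, 15] attain regret $\widetilde O(T^{3/4})$ against this distributional benchmark, observing only whether each trade occurs. The rate is optimal for that feedback [6], and it is robust to corruptions [12]. The rate $T^{2/3}$ is known for several neighbouring problems, listed in the following table.

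| Valuations | Objective | Feedback | Benchmark | Regret |
|---|---|---|---|---|
| Independent | Gain | One-bit | Fixed price | $\widetilde\Theta(T^{2/3})$ [6] |
| Adversarial | Gain | One valuation and one bit | Fixed price | $\widetilde\Theta(T^{2/3})$ [6, 10] |
| Correlated or adversarial | Profit | One-bit | Fixed pair | $\widetilde\Theta(T^{2/3})$ [2, 3] |
| Correlated, bd | Gain | One-bit | Distribution | $\widetilde\Theta(T^{3/4})$ [6, 13, 15] |
| Correlated, bd | Gain | Bandit | Distribution | $\widetilde O(T^{3/4})$ [15] |
| Correlated, bd | Gain | Bandit | Distribution | $\widetilde\Theta(T^{2/3})$, **this work** |
| Correlated, bd | Gain | $m$ levels | Distribution | $\widetilde\Theta(T^{2/3}+(T/m)^{3/4})$, **this work** |

*Table 1: Regret rates. Here "bd" stands for bounded density, and all algorithms for the gain are globally budget balanced.*

The algorithms of [6, 10] search a one-dimensional family of candidate prices. Those of [2, 3] handle two dimensions through dyadic decompositions of the trade probability, but they maximize profit, which one bit reveals, and they face no budget constraint.

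The bandit model appears in [15] as an expository step. There, a $K\times K$ grid is treated as $K^2$ unrelated arms, at a cost of $\widetilde O(K\sqrt T)$. After discretization this is again $T^{3/4}$, so the analysis gives no advantage to an intermediary who sees the gain. Two questions follow. Is there an advantage? If so, does it survive when the gain is only recorded on a coarse scale, as a rating of the transaction would be?

### 1.2. Overview of Results

Suppose that each completed trade reveals which of $m$ equal subintervals of $[-1,1]$ contains its gain. One-bit feedback is the case $m=1$, and bandit feedback is the case $m=\infty$.

Theorem 5.1 gives a globally budget-balanced algorithm whose regret against the distributional benchmark is
$$O\Big(\sigma\,\big(T^{2/3}+(T/m)^{3/4}\big)\log^2T\Big),$$
where $\sigma$ bounds the density. Theorem 6.1 gives a lower bound that matches it in $T$ and $m$, up to the logarithmic factor. The lower bound holds even against the best fixed price, and for every scale made of $m$ intervals, equal or not.

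The threshold $m=T^{1/9}$ is much lower than a direct argument suggests. Regret $T^{2/3}$ requires optimizing the expected gain to accuracy $T^{-1/3}$, yet each observation may carry a systematic rounding error of order $T^{-1/9}$.

### 1.3. Key Concepts

**Linearity given the gain.** If the gain $b-s$ is at least the spread $q-p$, the two agents cannot both refuse. The trade indicator is then a function of $p$ plus a function of $q$. Given the gain, the $K^2$ grid pairs therefore form a linear model of dimension $2K$, truncated to the pairs of small enough spread. These truncations are nested, so handling all of them costs only a logarithmic factor.

**The rounded-off part.** With levels of width $h$, the gain lost to rounding splits into two kinds of terms. The first can be estimated for all price pairs from one common set of probes. The second requires separate probes for each price, but has variance $O(h^2)$. The total is also $O(h)$-Lipschitz in the prices. Accuracy $\varepsilon$ therefore costs about $\varepsilon^{-2}+(h/\varepsilon)^3$ rounds.

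**Borrowed tools.** Collecting a budget first is due to [1], and the three-phase layout to [13, 15]. A logarithmic ratio between gain and profit replaces Slater's condition, as in [12, 13]. The optimization step uses the least-squares estimator of linear bandits [8], the determinant bound for online leverage scores [7], and the minimax argument of policy elimination [9]. The lower bounds follow the hidden-bump method of [11] and the costly-exploration method of [5, 6].

## 2. Repeated Bilateral Trade

### 2.1. Framework

**The learning protocol.** The valuations $(S_t,B_t)$, $t=1,\dots,T$, are independent copies of a pair $(S,B)$ with unknown law on $[0,1]^2$. In round $t$ the learner posts a pair $a_t\in[0,1]^2$. For a pair $a=(p,q)$, write
$$r_a=q-p,\qquad Z_a=\mathbb I\{S\le p,\ B\ge q\},\qquad D=B-S.$$
Note that $Z_a=1$ implies $D\ge r_a$. Define
$$F(a)=\mathbb E[Z_a],\qquad \mathrm{GFT}(a)=\mathbb E[DZ_a],\qquad \mathrm{Pro}(a)=r_aF(a).$$
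These functions are extended to distributions over pairs by averaging. Splitting $D$ as $(q-p)+(p-S)+(B-q)$ gives the decomposition of [4, 15]:
$$\mathrm{GFT}(p,q)=\mathrm{Pro}(p,q)+\int_0^pF(x,q)\,dx+\int_q^1F(p,y)\,dy.\tag{1}$$
Throughout, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

**Global budget balance.** The budget is the sum of the profits realized so far. An algorithm is globally budget balanced if its final budget is non-negative almost surely.

**Feedback structure.** For $m\in\mathbb N$, let $h=2/m$ and $\Lambda=\{-1,-1+h,\dots,1\}$. For $m=\infty$, let $h=0$ and $\Lambda=[-1,1]$. The *grade* is
$$Y=\max\{y\in\Lambda:\ y\le D\},\qquad\text{so that}\qquad Y\le D\le Y+h.$$
Under *graded feedback with $m$ levels*, the learner observes whether the trade occurs and, only if it does, the grade.

**Benchmark and regret.** Let
$$\mathrm{OPT}=\sup\{\mathrm{GFT}(\gamma):\ \gamma\in\Delta([0,1]^2),\ \mathrm{Pro}(\gamma)\ge0\},\qquad \mathcal R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T\mathrm{GFT}(a_t).$$

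### 2.2. Further Assumptions

As in [15], the pair $(S,B)$ has a density bounded by a known $\sigma\ge1$, and the two valuations need not be independent. Almost surely $D\notin\{0,1\}$. Hence $m=1$ is exactly one-bit feedback, and $m=\infty$ is equivalent to observing $DZ_a$, the bandit feedback of [15].

Bounded density also gives
$$\mathbb E|Z_a-Z_{a'}|\le\sigma\|a-a'\|_1.\tag{2}$$
Thus GFT is $\sigma$-Lipschitz and Pro is $2\sigma$-Lipschitz in the $\ell_1$ norm. Sections 3–5 assume $T\ge8$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Price Discretization and Algorithm

The target accuracy and the two grid sizes are
$$\varepsilon=\max\{T^{-1/3},\,h^{3/4}T^{-1/4}\}\le1,\qquad K=\lceil T^{1/3}\rceil+1,\qquad M=\max\{1,\lceil h/\varepsilon\rceil\}.$$
Errors are measured in units of $E_T=\sigma\varepsilon T\ln T$.

### 3.1. Fine Grid

Optimization takes place on $\mathcal G_K=\{0,\frac1{K-1},\dots,1\}^2$. Every pair is within $\ell_1$ distance $\varepsilon$ of this grid. Let $\mathcal G_K^+=\{a\in\mathcal G_K:r_a\ge0\}$.

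### 3.2. Coarse Grid and Cells

The effect of rounding is estimated on the coarse grid $\{0,\frac1M,\dots,1\}^2$, whose lines partition $[0,1]^2$ into $M^2$ squares. Let $\lceil r\rceil_\Lambda$ be the smallest point of $\Lambda$ that is at least $r$. For $h>0$, two pairs $a,a'$ belong to the same *cell* if they lie in the same square and $\lceil r_a\rceil_\Lambda=\lceil r_{a'}\rceil_\Lambda$. For $h=0$ there is a single cell. The cell of $a$ is denoted by $C(a)$.

The role of the number of arms is played by
$$\kappa=2K\ln(4T)+\sigma(M^2h^2+Mh)=O(\sigma\varepsilon^2T\ln T).\tag{3}$$
The estimate follows from $K\le2T^{1/3}\le2\varepsilon^2T$, from $Mh\le h^2/\varepsilon+2$, and from $h^4\le2h^3\le2\varepsilon^4T$.

### 3.3. Three-Phase Learning Algorithm

Let $\lambda=2(1+\ln T)$ and define the concave objective
$$\Psi(\gamma)=\mathrm{GFT}(\gamma)-2\lambda\,\mathrm{Pro}(\gamma)^-.$$
Set
$$\nu=\lceil32\ln T\rceil,\qquad \zeta=c_1\sigma\varepsilon\ln T,\qquad e_j=3\sqrt{\kappa/2^j}+2\zeta,\qquad \beta=c_2E_T.$$
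Here $c_1,c_2\ge1$ are absolute constants, fixed in Lemma 5.3 and Theorem 5.1 respectively.

Phases I and III share one routine. It uses a variance bound $v_\pi$ and one-round estimators $\widetilde V,\widetilde{\mathrm{Pro}}$, all defined in Section 5.3.

**Algorithm 1: Eliminate$(\mathcal A,f,\omega)$.** Start from $\Gamma_0=\Delta(\mathcal A)$. For epochs $j=0,1,\dots$:

1. Choose $\pi\in\Gamma_j$ such that $\sum_a\gamma(a)v_\pi(a)\le\kappa$ for every $\gamma\in\Gamma_j$.
2. Post independent draws from $\pi$ for $\nu$ blocks of $2^j$ rounds each.
3. For every $a\in\mathcal A$, let $\widehat V(a)$ and $\widehat{\mathrm{Pro}}(a)$ be the medians of the $\nu$ block averages of $\widetilde V(a)$ and $\widetilde{\mathrm{Pro}}(a)$.
4. Obtain $\widehat f$ from $f$ by replacing Pro with $\widehat{\mathrm{Pro}}$, and GFT (if it appears) with $\widehat V+\widehat H$. Set
$$\Gamma_{j+1}=\Big\{\gamma\in\Gamma_j:\ \widehat f(\gamma)\ge\max_{\Gamma_j}\widehat f-2\omega e_j\Big\}.$$

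**Algorithm 2: the mechanism.** The following phases run in order, until the horizon ends.

- *Phase I (Budget Accumulation).* Run Eliminate$(\mathcal G_K^+,\mathrm{Pro},1)$ until the budget reaches $\beta$.
- *Phase II (Pure Exploration).* Compute the function $\widehat H$ from the probes of Section 5.2.
- *Phase III (Optimization).* Run Eliminate$(\mathcal G_K,\Psi,1+2\lambda)$.

As a *safety rule*, if the budget falls below $1$ after Phase I, the mechanism posts $(0,0)$ in all remaining rounds. Phase I never loses money and no round loses more than $1$, so the budget is never negative.

### 3.4. Following Analysis

Section 4 develops the estimator needed for bandit feedback. Section 5 adds the effect of rounding and proves the upper bound for every $m$. Section 6 proves the lower bound.

## 4. Bandit Feedback

The lemmas of this section use only the inequality $Y\le D$, so they also apply to graded feedback.

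### 4.1. A Linear Model Given the Gain

For $a=(p,q)\in\mathcal G_K$, let $\phi_a=(\mathbf e_p,-\mathbf e_q)\in\mathbb R^{2K}$, where the standard basis vectors are indexed by grid prices. Let $\theta\in\{0,1\}^{2K}$ list the indicators $\mathbb I\{S\le p\}$, followed by the indicators $\mathbb I\{B<q\}$.

**Lemma 4.1.** *If $r_a\le Y$, then $Z_a=\phi_a^\top\theta$.*

*Proof.* Since $D\ge r_a$, the event $B<q$ implies $S=B-D<q-r_a=p$. Therefore $Z_a=\mathbb I\{S\le p\}-\mathbb I\{B<q\}$. ∎

Fix $\mathcal A\subseteq\mathcal G_K$ and $\pi\in\Delta(\mathcal A)$, and let $\rho=1/(3KT)$. Define
$$\Sigma_\pi(y)=\rho I+\sum_{a\in\mathcal A:\ r_a\le y}\pi(a)\,\phi_a\phi_a^\top,\qquad u_\pi(a)=\phi_a^\top\Sigma_\pi(r_a)^{-1}\phi_a.$$
After posting $A\sim\pi$, the learner computes, for every $a\in\mathcal A$,
$$X_a=Z_A\ \mathbb I\{r_A\le Y\}\ \mathbb I\{r_a\le Y\}\ \phi_a^\top\Sigma_\pi(Y)^{-1}\phi_A.$$
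The matrix depends on the grade, which is hidden when no trade occurs. In that case $X_a=0$ regardless of the grade, so $X_a$ is always computable.

**Lemma 4.2.** *For every $a\in\mathcal A$,*
$$\big|\,\mathbb E[X_a\mid S,B]-Z_a\mathbb I\{r_a\le Y\}\,\big|\le\sqrt{2K\rho\,u_\pi(a)},\qquad \mathbb E[X_a^2\mid S,B]\le u_\pi(a).$$

*Proof.* Both claims are trivial if $Y<r_a$. Otherwise let $\Sigma=\Sigma_\pi(Y)$. Since $\Sigma\succeq\Sigma_\pi(r_a)$, one has $\phi_a^\top\Sigma^{-1}\phi_a\le u_\pi(a)$. By Lemma 4.1,
$$\mathbb E[X_a\mid S,B]=\phi_a^\top\Sigma^{-1}(\Sigma-\rho I)\theta=Z_a-\rho\,\phi_a^\top\Sigma^{-1}\theta.$$
The first claim follows from Cauchy–Schwarz and $\theta^\top\Sigma^{-1}\theta\le2K/\rho$. For the second,
$$\mathbb E[X_a^2\mid S,B]\le\phi_a^\top\Sigma^{-1}(\Sigma-\rho I)\Sigma^{-1}\phi_a\le u_\pi(a).\qquad∎$$

### 4.2. Variance over the Grid

Importance weighting on $K^2$ unrelated arms has average variance of order $K^2$. The next lemma replaces this by $\widetilde O(K)$.

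**Lemma 4.3.** *Every $\pi\in\Delta(\mathcal A)$ satisfies $\sum_a\pi(a)u_\pi(a)\le2K\ln(4T)$.*

*Proof.* List the pairs as $a_1,\dots,a_n$ by non-decreasing spread. Let $\Sigma_i=\rho I+\sum_{l\le i}\pi(a_l)\phi_{a_l}\phi_{a_l}^\top$, so that $\Sigma_i\preceq\Sigma_\pi(r_{a_i})$. By the matrix determinant lemma,
$$\pi(a_i)u_\pi(a_i)\le\pi(a_i)\,\phi_{a_i}^\top\Sigma_i^{-1}\phi_{a_i}=1-\frac{\det\Sigma_{i-1}}{\det\Sigma_i}\le\ln\frac{\det\Sigma_i}{\det\Sigma_{i-1}}.$$
The sum telescopes to $\ln\det(\Sigma_n/\rho)$. The matrix $\Sigma_n-\rho I$ has trace $2$, so by the AM–GM inequality this is at most $2K\ln(1+\frac1{K\rho})\le2K\ln(4T)$. ∎

Under bandit feedback $Z_a\mathbb I\{r_a\le Y\}=Z_a$. Hence $YX_a$ and $r_aX_a$ already estimate the gain and the profit of every pair.

## 5. Graded Feedback

Rounding creates two difficulties. A trade may occur with $Y<r_a$, where Lemma 4.1 cannot be applied. Moreover, the difference $D-Y$ is never observed.

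### 5.1. Decomposition of the Gain From Trade

Let $\tau(a)=\mathbb P(Z_a=1,\ Y<r_a)$ and $\bar\tau=\sigma h^2/2$.

**Lemma 5.1.** *Every pair satisfies $\tau(a)\le\bar\tau$. If $a$ and $a'$ share a cell, then $|\tau(a)-\tau(a')|\le2\sigma\varepsilon$. The number of cells multiplied by $\bar\tau$ is at most $\sigma(M^2h^2+Mh)$.*

*Proof.* If $h=0$, then $\tau\equiv0$ and the claims are trivial. Let $h>0$. The event defining $\tau(p,q)$ is that the valuations lie in
$$\{(s,b):\ s\le p,\ b\ge q,\ b-s<\lceil r_a\rceil_\Lambda\}.$$
This is a right triangle with legs shorter than $h$, which gives the first claim.

Two pairs $a=(p,q)$ and $a'=(p',q')$ in one cell have the same third constraint. A point in the triangle of $a$ but not in that of $a'$ therefore has $p'<s\le p$ or $q\le b<q'$. Each of these strips meets the triangle in area at most $h/M\le\varepsilon$. Exchanging $a$ and $a'$ completes the second claim.

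Within a square the spread ranges over an interval of length $2/M$. Each square thus contains at most $2+2/(Mh)$ cells, which gives the last claim. ∎

After a trade at $a$, the learner knows that the gain is at least $\max\{Y,r_a\}$. Accordingly, split $\mathrm{GFT}=V+H$ into a *visible* and a *hidden* part:
$$V(a)=\mathbb E\big[\max\{Y,r_a\}Z_a\big],\qquad H(a)=\mathbb E\big[(D-\max\{Y,r_a\})Z_a\big].$$

**Lemma 5.2.** *The function $H$ is $2\sigma h$-Lipschitz in the $\ell_1$ norm, and*
$$H(p,q)=W(p,q)+\int_q^1\tau(p,y)\,dy+\int_0^p\tau(x,q)\,dx,\tag{4}$$
*where $W(p,q)$ is the expected length of $[S,B-Y]\cap[q-Y,p]$. The second interval is empty when $q-Y>p$.*

*Proof.* **Step 1: Lipschitz bound.** The integrand of $H$ lies in $[0,h]$. Take two pairs with $r_a\ge r_{a'}$. By (2), the event that exactly one of them trades contributes at most $\sigma h\|a-a'\|_1$ to $|H(a)-H(a')|$. If both trade, the integrands differ only when $Y<r_a$, and then by at most $\|a-a'\|_1$. This event has probability at most $\tau(a)\le\sigma h$.

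**Step 2: The identity.** It suffices to prove that, pointwise,
$$(D-\max\{Y,r_a\})Z_a=\big|[S,B-Y]\cap[q-Y,p]\big|+\int_q^1Z_{(p,y)}\mathbb I\{Y<y-p\}\,dy+\int_0^pZ_{(x,q)}\mathbb I\{Y<q-x\}\,dx.$$

Suppose that $Y<r_a$. The intersection is empty, and the integrals equal $(B-q)Z_a$ and $(p-S)Z_a$. Their sum is $(D-r_a)Z_a$.

Suppose that $Y\ge r_a$. The integrals now equal
$$(B-Y-p)^+\,\mathbb I\{S\le p\}\qquad\text{and}\qquad(q-Y-S)^+\,\mathbb I\{B\ge q\}.$$
If $Z_a=1$, the three terms are the lengths of the parts of $[S,B-Y]$ inside, to the right of, and to the left of $[q-Y,p]$. They add up to $D-Y$. If $Z_a=0$, then $S>p\ge q-Y$ or $B-Y<q-Y\le p$, and all three terms vanish. ∎

For $m=1$ this decomposition reduces to (1). For $m=\infty$ the hidden part is zero.

### 5.2. Phase II: Estimating the Hidden Part

Let $n_0=\lceil\varepsilon^{-2}\rceil$ and $n_1=\lceil h^2\varepsilon^{-2}+\varepsilon^{-1}\rceil$. Phase II runs the batches below. In each round, $U$ is a fresh uniform draw from $[0,1]$ and $Z$ is the observed trade indicator.

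| Batch | Posted pair | Rounds | Statistic for the coarse pair $a=(p,q)$ |
|---|---|---|---|
| 1 | $(U,0)$ | $n_0$ | $Z\,\mathbb I\{q-Y\le U\le p\}$ |
| 2 | $(1,U)$ | $n_0$ | $Z\,\mathbb I\{q\le U\le p+Y\}$ |
| 3 | $(1,0)$ | $n_0$ | $-(Y-r_a)^+$ |
| 4, for each coarse $p$ | $(p,U)$ | $n_1$ | $Z\,\mathbb I\{U\ge q,\ Y<U-p\}$ |
| 5, for each coarse $q$ | $(U,q)$ | $n_1$ | $Z\,\mathbb I\{U\le p,\ Y<q-U\}$ |

Batch 3 always trades, and the other statistics vanish without a trade, so all are observable. At a coarse pair, $\widehat H$ is the sum of the five corresponding batch averages. Elsewhere it takes its value at a nearest coarse pair.

**Lemma 5.3.** *Phase II lasts $O(\varepsilon T)$ rounds. For a large enough absolute constant $c_1$, its output satisfies $\|\widehat H-H\|_\infty\le\zeta$ with probability at least $1-1/T$.*

*Proof.* **Step 1: Length.** The number of rounds is $3n_0+2(M+1)n_1=O(\varepsilon^{-2}+h^3\varepsilon^{-3})$. This is $O(\varepsilon T)$ by the definition of $\varepsilon$.

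**Step 2: Expectations.** Since $S\le B-Y$, every real $x$ satisfies
$$\mathbb I\{S\le x\le B-Y\}=\mathbb I\{S\le x\}+\mathbb I\{B\ge x+Y\}-1.$$
Integrate over $x\in[q-Y,p]$, and substitute $y=x+Y$ in the second term. Only $x\in[0,1]$ contributes to the first term, and only $y\in[0,1]$ to the second. Hence the means of batches 1–3 add up to $W(p,q)$. The means of batches 4 and 5 are the two integrals in (4).

**Step 3: Concentration.** There are $O(T)$ coarse pairs. By Hoeffding's inequality and a union bound, with probability at least $1-\frac1{2T}$ all averages from batches 1–3 have error $O(\varepsilon\sqrt{\ln T})$.

The statistics of batches 4 and 5 are Bernoulli variables with mean at most $\bar\tau$. By Bernstein's inequality, with probability at least $1-\frac1{2T}$ all their averages have error
$$O\Big(\sqrt{\bar\tau\ln T/n_1}+\ln T/n_1\Big)=O(\sigma\varepsilon\ln T).$$
Moving to a nearest coarse pair adds at most $2\sigma h/M\le2\sigma\varepsilon$, by Lemma 5.2. ∎

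### 5.3. Phases I and III: Regret over the Grid

The trades with $Y<r_a$ are pooled within cells. After posting $A\sim\pi$, let
$$X'_a=\frac{Z_A\,\mathbb I\{Y<r_A\}\,\mathbb I\{A\in C(a)\}}{\pi(C(a))+\rho},\qquad u'_\pi(a)=\frac{\bar\tau}{\pi(C(a))+\rho}.$$
The quantities used by Algorithm 1 are
$$\widetilde V(a)=YX_a+r_aX'_a,\qquad\widetilde{\mathrm{Pro}}(a)=r_a(X_a+X'_a),\qquad v_\pi(a)=u_\pi(a)+u'_\pi(a).$$

**Lemma 5.4.** *Both estimators have second moment at most $v_\pi(a)$. Their means differ from $V(a)$ and $\mathrm{Pro}(a)$, respectively, by at most $\sqrt{v_\pi(a)/T}+\zeta$.*

*Proof.* Lemma 5.1 gives $\mathbb E[(X'_a)^2]\le u'_\pi(a)$. Since $X_aX'_a=0$ and $|Y|,|r_a|\le1$, the first claim follows from Lemma 4.2.

For the second, write $C=C(a)$ and
$$\mathbb E[X'_a]-\tau(a)=\frac{\sum_{a'\in C\cap\mathcal A}\pi(a')(\tau(a')-\tau(a))}{\pi(C)+\rho}-\frac{\rho\,\tau(a)}{\pi(C)+\rho}.$$
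The first fraction has absolute value at most $2\sigma\varepsilon\le\zeta$. The second is at most $\min\{1,\rho u'_\pi(a)\}\le\sqrt{\rho u'_\pi(a)}$. Moreover,
$$V(a)=\mathbb E[YZ_a\mathbb I\{r_a\le Y\}]+r_a\tau(a),\qquad \mathrm{Pro}(a)=r_a\mathbb E[Z_a\mathbb I\{r_a\le Y\}]+r_a\tau(a).$$
By Lemma 4.2 and Cauchy–Schwarz, each bias is at most
$$\sqrt{2K\rho\,u_\pi(a)}+\sqrt{\rho\,u'_\pi(a)}+\zeta\le\sqrt{(2K+1)\rho\,v_\pi(a)}+\zeta\le\sqrt{v_\pi(a)/T}+\zeta.\qquad∎$$

**Lemma 5.5.** *Every non-empty compact convex set $\Gamma\subseteq\Delta(\mathcal A)$ contains a distribution $\pi$ with $\sum_a\gamma(a)v_\pi(a)\le\kappa$ for all $\gamma\in\Gamma$.*

*Proof.* The function $g(\pi,\gamma)=\sum_a\gamma(a)v_\pi(a)$ is continuous, and linear in $\gamma$. It is convex in $\pi$, because $u'_\pi(a)$ is convex and $u_\pi(a)=\sup_x\{2x^\top\phi_a-x^\top\Sigma_\pi(r_a)x\}$ is a supremum of affine functions.

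Each cell contributes at most $\bar\tau$ to $\sum_a\gamma(a)u'_\gamma(a)$. Lemmas 4.3 and 5.1 therefore give $g(\gamma,\gamma)\le\kappa$. By the minimax theorem,
$$\min_{\pi\in\Gamma}\max_{\gamma\in\Gamma}g(\pi,\gamma)=\max_{\gamma\in\Gamma}\min_{\pi\in\Gamma}g(\pi,\gamma)\le\kappa.\qquad∎$$

In both calls to Algorithm 1, $\widehat f$ is continuous and concave. Every $\Gamma_j$ is thus non-empty, compact and convex, and the first step of each epoch is always feasible. From now on, $\pi_t$ denotes the distribution from which $a_t$ is drawn.

**Lemma 5.6.** *For either call to Algorithm 1, with probability at least $1-3/T$,*
$$\sum_t\Big(\max_{\Delta(\mathcal A)}f-f(\pi_t)\Big)=O(\omega E_T),$$
*where the sum runs over the rounds of the call. The hidden constant does not depend on $c_2$.*

*Proof.* **Step 1: The clean event.** Condition on the history before epoch $j$, which determines $\pi$. By Chebyshev's inequality, each block average is within $2\sqrt{v_\pi(a)/2^j}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-\nu/8}\le T^{-4}$.

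There are at most $2T^3$ medians, and a completed epoch has $2^j\le T$. By Lemma 5.4, with probability at least $1-2/T$ every computed median has error at most $3\sqrt{v_\pi(a)/2^j}+\zeta$. In Phase III, intersect this event with that of Lemma 5.3.

Averaging over $a\sim\gamma$ and using Jensen's inequality, the estimates of $\mathrm{Pro}(\gamma)$ and $\mathrm{GFT}(\gamma)$ have error at most $e_j$ for every $\gamma\in\Gamma_j$. Hence $|\widehat f-f|\le\omega e_j$ on $\Gamma_j$.

**Step 2: Elimination.** By induction, a maximizer of $f$ over $\Delta(\mathcal A)$ is never eliminated. It follows that every $\gamma\in\Gamma_{j+1}$ satisfies $f(\gamma)\ge\max_{\Delta(\mathcal A)}f-4\omega e_j$.

**Step 3: Summation.** Epoch $0$ contributes at most $2\omega\nu$. Epoch $j+1$ starts only if $\nu2^j\le T$, and it lasts at most $\nu2^{j+1}$ rounds. Summing a geometric series, the total is
$$O\big(\omega(\nu+\sqrt{\nu\kappa T}+\zeta T)\big),$$
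which is $O(\omega E_T)$ by (3). ∎

### 5.4. The Cost of the Budget

Let $P^*=\max_a\mathrm{Pro}(a)$. This maximum is attained at a pair of non-negative spread, whose gain is non-negative. The next lemma is a version of the comparison between gain and profit in [1, 13], with a direct proof.

**Lemma 5.7.** *Every $\gamma\in\Delta([0,1]^2)$ satisfies*
$$\mathrm{GFT}(\gamma)+\mathrm{Pro}(\gamma)\le\lambda P^*+2/T,\tag{5}$$
$$\mathrm{GFT}(\gamma)\le\mathrm{OPT}+\lambda\,\mathrm{Pro}(\gamma)^-+2/T.\tag{6}$$

*Proof.* Fix $a=(p,q)$ and consider either integral in (1). At spread $z>0$ the trade probability is at most $\min\{1,P^*/z\}$. The part of the integral with positive spread is therefore at most $1/T+P^*\ln T$. The remaining part has length $(p-q)^+$ and integrand at most $F(a)$, so it is at most $\mathrm{Pro}(a)^-$. Thus
$$\mathrm{GFT}(a)+\mathrm{Pro}(a)\le2\,\mathrm{Pro}(a)^++2P^*\ln T+2/T\le\lambda P^*+2/T,$$
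and averaging gives (5).

Inequality (6) is immediate when $\mathrm{Pro}(\gamma)\ge0$. Suppose that $\mathrm{Pro}(\gamma)=-x<0$. Mix $\gamma$ with the profit maximizer, giving the latter weight $\alpha=x/(x+P^*)$. The mixture has zero profit, so $(1-\alpha)\mathrm{GFT}(\gamma)\le\mathrm{OPT}$. By (5) and $\lambda\ge1$,
$$\alpha\,\mathrm{GFT}(\gamma)\le\alpha(x+\lambda P^*)+2/T\le\lambda x+2/T.$$
Adding the two inequalities gives (6). ∎

### 5.5. Discretization Error and Total Regret Upper Bound

**Theorem 5.1.** *Let $m\in\mathbb N\cup\{\infty\}$, and let the valuations have density at most $\sigma$. For a large enough absolute constant $c_2$, Algorithm 2 is globally budget balanced and, under graded feedback with $m$ levels, satisfies*
$$\mathcal R_T=O\Big(\sigma\big(T^{2/3}+(T/m)^{3/4}\big)\ln^2T\Big).$$
*In particular, its regret under bandit feedback is $O(\sigma T^{2/3}\ln^2T)$.*

*Proof.* Budget balance was established in Section 3.3. For the regret, consider first the algorithm without its safety rule. By the Azuma–Hoeffding inequality, with probability at least $1-2/T$ the budget after every round $t$ is within $2\sqrt{T\ln T}$ of $\sum_{i\le t}\mathrm{Pro}(\pi_i)$. Work on the intersection of this event with the two events of Lemma 5.6. It has probability at least $1-8/T$.

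**Step 1: Phase I.** Let $t_1$ be the last round of this phase. The budget at that time is at most $\beta+1$. The best profit on $\mathcal G_K$ is attained on $\mathcal G_K^+$ and is at least $P^*-2\sigma\varepsilon$. Lemma 5.6 gives
$$t_1P^*\le\sum_{t\le t_1}\mathrm{Pro}(\pi_t)+O(E_T)\le\beta+O(E_T).$$
Gains in this phase are non-negative. By (5), its regret is at most
$$t_1\mathrm{OPT}\le\lambda t_1P^*+2=O(\lambda(\beta+E_T)).$$

**Step 2: Phase II.** By Lemma 5.3, both the regret and the loss of budget are $O(\varepsilon T)$.

**Step 3: Phase III.** Rounding feasible distributions to $\mathcal G_K$ shows that $\max_{\Delta(\mathcal G_K)}\Psi\ge\mathrm{OPT}-(1+4\lambda)\sigma\varepsilon$. Put $x_t=\mathrm{OPT}+2/T-\Psi(\pi_t)$. Lemma 5.6 then gives $\sum_tx_t=O(\lambda E_T)$ over this phase. The definition of $\Psi$ and inequality (6) give, respectively,
$$\mathrm{OPT}-\mathrm{GFT}(\pi_t)\le x_t\qquad\text{and}\qquad\lambda\,\mathrm{Pro}(\pi_t)^-\le x_t.$$
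The regret of the phase is thus $O(\lambda E_T)$, and $\sum_t\mathrm{Pro}(\pi_t)^-=O(E_T)$.

**Step 4: The safety rule.** By Steps 2 and 3, the budget after Phase I stays above $\beta-O(E_T)$, with a constant that does not depend on $c_2$. For $c_2$ large enough it stays above $1$. On the event considered, the runs with and without the safety rule therefore coincide.

The complementary event contributes at most $2T\cdot8/T$ to the expected regret. Hence $\mathcal R_T=O(\lambda E_T)$, and $\varepsilon T=\max\{T^{2/3},(2T/m)^{3/4}\}$ gives the claim. ∎

## 6. Lower Bound

This section allows more general scales. An *$m$-level scale* is any fixed partition of $[-1,1]$ into at most $m$ intervals, and a completed trade reveals the interval containing $D$. For $m=\infty$ it reveals $D$.

### 6.1. The Base Instance

Under $\mathcal D_0$, let $S\sim\mathrm{Unif}[0,\frac12]$ and $D\sim\mathrm{Unif}[\frac18,\frac14]$ be independent, and let $B=S+D$. The joint density equals $16$ on a parallelogram. Put $G_0=2\,\mathbb E_0[D^2]$.

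Subscripts indicate the instance, and $\mathcal L_k=\mathrm{GFT}_k+\mathrm{Pro}_k$. For a budget-balanced algorithm, the expected total of $\mathrm{GFT}_k$ is at most that of $\mathcal L_k$. Call a pair *wide* if its spread exceeds $1/16$.

**Lemma 6.1.** *One has $\mathrm{GFT}_0(p,p)=G_0$ for $p\in[\frac14,\frac12]$. For every pair $a$,*
$$\mathcal L_0(a)\le G_0-\tfrac1{128}\,\mathbb I\{a\text{ is wide}\}.$$

*Proof.* Given $D$, a trade occurs exactly when $q-D\le S\le p$. This has probability at most $2(D-r_a)^+$, with equality when $p=q\in[\frac14,\frac12]$. The first claim follows. Moreover,
$$\mathcal L_0(a)=\mathbb E_0[(D+r_a)Z_a]\le2\,\mathbb E_0[(D^2-r_a^2)^+].$$
For a wide pair, $(D^2-r_a^2)^+\le D^2-1/256$, which proves the second claim. ∎

For an integer $N\ge520$, split $[\frac14,\frac38)$ into intervals $I_k=[s_k,s_k+w)$, $k=1,\dots,N$, of length $w=1/(8N)$. Given further instances $\mathcal D_1,\dots,\mathcal D_N$, let $Q_k^a$ be the law of the feedback at the pair $a$ under $\mathcal D_k$.

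**Lemma 6.2.** *Suppose that $\xi>0$ and $\alpha_0,\alpha_1\ge0$ satisfy, for every $k\ge1$ and every $a=(p,q)$:*

- *(a) $\max_x\mathrm{GFT}_k(x,x)\ge G_0+\xi$;*
- *(b) $\mathcal L_k(a)\le G_0+\xi/2+65\,\xi\,\mathbb I\{p\in I_k\}$;*
- *(c) $\sum_{i=1}^N\mathrm{KL}(Q_0^a\,\|\,Q_i^a)\le\alpha_0+\alpha_1\mathbb I\{a\text{ is wide}\}$;*
- *(d) $(\alpha_0+32\alpha_1\xi)\,T\le N/520^2$.*

*Consider an algorithm whose expected total profit is non-negative on each of $\mathcal D_0,\dots,\mathcal D_N$. On one of them, its regret against the best fixed price is at least $T\xi/4$.*

*Proof.* Suppose that all these regrets are below $T\xi/4$. By Lemma 6.1, the expected number of wide pairs posted under $\mathcal D_0$ is at most $32T\xi$. Let $\mathbb P_k$ be the law of the whole interaction under $\mathcal D_k$. The chain rule, (c) and (d) give
$$\frac1N\sum_{k=1}^N\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)\le520^{-2}.$$
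Let $T_k$ count the rounds whose seller price lies in $I_k$, so that $\sum_kT_k\le T$. By the inequalities of Pinsker and Jensen,
$$\frac1N\sum_{k=1}^N\mathbb E_k[T_k]\le\frac TN+\frac T{520}\le\frac T{260}.$$
Choose $k$ with $\mathbb E_k[T_k]\le T/260$. By (a) and (b), the regret on $\mathcal D_k$ is at least $T\xi/2-65\,\xi\,\mathbb E_k[T_k]\ge T\xi/4$, a contradiction. ∎

For an interval $I$, let $\chi_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Its primitive $\Phi_I(x)=\int_{-\infty}^x\chi_I$ is a non-negative tent supported on $I$, of height $|I|/2$ and area $|I|^2/4$.

### 6.2. Instances That Are Hard with Exact Gains

**Lemma 6.3.** *For every scale, conditions (a)–(d) can be met with densities at most $24$ and $\xi=\Omega(T^{-1/3})$.*

*Proof.* Let $N=\lceil520\,T^{1/3}\rceil$ and $\xi=w/16$. Under $\mathcal D_k$, give $S$ the density $2+\chi_{I_k}$ on $[0,\frac12]$, and keep $D$ independent and uniform. Given $D$, the trade probability $z_k$ at $a=(p,q)$ differs from its value $z_0$ under $\mathcal D_0$ by
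$$\delta_k=\mathbb I\{D\ge r_a\}\big(\Phi_{I_k}(p)-\Phi_{I_k}(q-D)\big).$$

**Step 1: Gains.** If $p=q$ is the midpoint of $I_k$, then $\delta_k=w/2$. The expected gain increases by $3w/32\ge\xi$, proving (a). For any pair, $|D+r_a|\le1$ whenever $D\ge r_a$, so
$$\mathcal L_k(a)-\mathcal L_0(a)\le\Phi_{I_k}(p)+\mathbb E[\Phi_{I_k}(q-D)]\le8\xi\,\mathbb I\{p\in I_k\}+2w^2.$$
Since $2w^2\le\xi/2$, this proves (b).

**Step 2: Information.** Revealing $D$ in every round can only increase the divergence. Given $D$, the divergence is at most $\delta_k^2/(z_k(1-z_k))$.

If $\delta_k\ne0$, an endpoint of $[q-D,p]$ lies in $I_k$. This happens for at most two indices $k$. For such an index the interval misses $[0,\frac14)$ or $(\frac38,\frac12]$, so $1-z_k\ge1/4$. Also $|\delta_k|\le w/2$.

The density of $S$ is at least $1$ on $[0,\frac12]$, so $z_k\ge|\delta_k|$. The sum of the divergences is therefore at most $4w$. If $a$ is not wide, the interval has length at least $1/16$, so $z_k\ge1/16$ and the sum is at most $32w^2$.

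Thus (c) holds with $\alpha_0=32w^2$ and $\alpha_1=4w$. The left side of (d) equals $40w^2T\le T/N^2\le N/520^2$. ∎

### 6.3. Instances Hidden by Rounding

The second family moves mass within each level of the scale while preserving, level by level, the marginals of both valuations. The change affects the gain of a fixed price, yet only wide pairs can detect it.

**Lemma 6.4.** *For every $m$-level scale with $m\le T^{1/9}$, conditions (a)–(d) can be met with densities at most $24$ and $\xi=\Omega(m^{-3/4}T^{-1/4})$.*

*Proof.* **Step 1: Construction.** Split $[\frac18,\frac14]$ into $2m$ intervals of length $\ell=1/(16m)$. The scale has at most $m-1$ breakpoints, so the reported level is constant on the interiors of at least $m$ of these intervals. Denote $m$ such interiors by $(y_j,y_j+\ell)$, $j=1,\dots,m$.

Let $N=\lceil520\,(T/m)^{1/4}\rceil$ and $\xi=w\ell/256$. Since $m\le T^{1/9}$, one has $N\ge8m$, that is, $w\le\ell/4$. Define
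$$J_{kj}=\big[s_k+y_j+\tfrac\ell4,\ s_k+y_j+\tfrac\ell2\big).$$
On the rectangle $I_k\times J_{kj}$, the difference $b-s$ lies in $(y_j,y_j+\ell/2)$. For fixed $k$ these rectangles are disjoint and lie in the support of $\mathcal D_0$. The reported level is constant on each.

Obtain $\mathcal D_k$ by adding $-8\sum_j\chi_{I_k}(s)\chi_{J_{kj}}(b)$ to the density of $\mathcal D_0$. The new density lies in $[8,24]$ on the parallelogram. The trade probability changes by
$$\delta_k(p,q)=8\,\Phi_{I_k}(p)\sum_{j=1}^m\Phi_{J_{kj}}(q)\ \in\ [0,\,w\ell/2].$$

**Step 2: Gains.** By (1),
$$\mathcal L_k(a)-\mathcal L_0(a)=2r_a\delta_k(a)+\int_0^p\delta_k(x,q)\,dx+\int_q^1\delta_k(p,y)\,dy.$$
Where $\delta_k(a)\ne0$, the spread lies in $[\frac18,\frac14]$. All three terms are thus non-negative, and they are at most
$$64\,\xi\,\mathbb I\{p\in I_k\},\qquad \frac{w^2\ell}4\le\frac\xi2,\qquad 8\cdot\frac w2\cdot\frac{m\ell^2}{64}\,\mathbb I\{p\in I_k\}=\xi\,\mathbb I\{p\in I_k\},$$
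respectively. This proves (b). When $p=q$ is the midpoint of $I_k$, the third term equals $\xi$ and the profit is zero. This proves (a).

**Step 3: Information.** The rectangle $I_k\times J_{kj}$ changes the probability of a trade with its own level by $8\Phi_{I_k}(p)\Phi_{J_{kj}}(q)$. It does not affect the other levels. Hence $Q_k^a=Q_0^a$ unless $a\in I_k\times J_{kj}$ for some $j$.

In that case $a$ is wide, and $k$ and $j$ are determined by $a$. The two laws differ by moving mass $\delta_k(a)$ from the outcome "no trade" to the outcome "trade, with the level of $(y_j,y_j+\ell)$".

Under $\mathcal D_k$, the first outcome has probability at least $\mathbb P(S>3/8)=1/4$. The second includes the triangle $\{s\le p,\ b\ge q,\ b-s<y_j+\ell\}$. This triangle lies in the parallelogram and has legs at least $\ell/2$, so its probability is at least $\ell^2$. Bounding KL by the chi-square divergence,
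$$\mathrm{KL}(Q_0^a\,\|\,Q_k^a)\le\frac{w^2\ell^2}4\Big(4+\frac1{\ell^2}\Big)\le w^2.$$
Thus (c) holds with $\alpha_0=0$ and $\alpha_1=w^2$. The left side of (d) equals $w^3\ell T/8\le T/(mN^3)\le N/520^2$. ∎

### 6.4. Total Regret Lower Bound

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Fix $T\ge1$, $m\in\mathbb N\cup\{\infty\}$ and an $m$-level scale. Suppose that an algorithm has non-negative expected total profit on every instance with density at most $24$. Then, on one such instance,*
$$\mathcal R_T\ \ge\ T\max_p\mathrm{GFT}(p,p)-\mathbb E\sum_{t=1}^T\mathrm{GFT}(a_t)\ \ge\ c\,\big(T^{2/3}+(T/m)^{3/4}\big).$$

*Proof.* The first inequality holds because every fixed price is feasible for the benchmark. If $m>T^{1/9}$, the term $T^{2/3}$ is the larger one, and Lemmas 6.2 and 6.3 apply. Otherwise $(T/m)^{3/4}$ is at least as large, and Lemmas 6.2 and 6.4 apply. ∎

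## 7. Conclusion

For every fixed density bound $\sigma\ge24$, Theorems 5.1 and 6.1 determine the minimax regret under graded feedback up to a factor $O(\log^2T)$, uniformly in the number of levels. Each additional bit describing the gain divides the rate by $2^{3/4}$, until $\frac19\log_2T$ bits are available. From then on the rate is $T^{2/3}$, as under bandit feedback. Throughout this range, the distributional benchmark and the best fixed price have the same rate.

The model treats the grade as an exogenous signal produced by a known rounding rule. Noisy or strategically reported grades are not covered. The exact logarithmic factors and the optimal dependence on $\sigma$ are also left open.
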